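# The Limits of Greedy Active Learning for Decision Making

Claude

*Autonomous unpublished manuscript*

## Abstract

How well can tests be chosen greedily when more than one decision may be acceptable? For Decision Region Determination on $n$ hypotheses, the guarantee of Hyperedge Cutting (HEC) is $k$ times a logarithm, where $k$ measures the overlap of the decision regions. We show that no other greedy score removes this factor.

The best approximation ratio of a deterministic greedy rule is $(1+o(1))\,k\ln(n/k^2)$ for $1\ll k\ll\sqrt n$, and it is $\Theta(\sqrt n)$ once $k=\Omega(\sqrt n)$. Randomization and bounded lookahead gain at most a constant factor. The lower bounds are unconditional, and use only binary tests and a uniform prior. The upper bounds come from a new rule whose running time is polynomial for every $k$. We also give explicit instances on which HEC itself loses a factor $(1-\varepsilon)(k-1)\ln(1/p_{\min})$, and others on which it loses a factor $\Omega(n)$.

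## 1 Introduction

A learner who gathers information in order to act need not identify the true hypothesis. A doctor can stop once some treatment suits every diagnosis that remains possible, and a robot can stop once some motion works for every remaining pose. Javdani et al. (2014) formalized this as *Decision Region Determination* (DRD). Each decision succeeds on a region of hypotheses, and tests are run until one region contains every hypothesis consistent with the outcomes.

Their algorithm, HEC, gives each test a score and runs the best one. Its stated approximation ratio is $k\ln(1/p_{\min})+1$, where $p_{\min}$ is the smallest prior probability. The hyperedge cardinality $k$ is $2$ for disjoint regions and grows with their overlap. The proof uses a theorem of Golovin and Krause (2011) that was later found to be flawed (Nan and Saligrama, 2017; Harris and Nagarajan, 2024). Al-Thani et al. (2022) recover the bound up to a factor of $4$. Our proofs use none of these results.

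Later algorithms changed the score. Chen et al. (2015) obtain a cheaper objective, with $k$ replaced by the number of colors in a coloring of the overlap graph of the regions. Navidi et al. (2020) obtain the best published ratio we know of, $O(\log n+\min\{D,\,r\log D\})$, where regions have size at most $D$ and each hypothesis lies in at most $r$ of them. For large regions, all these bounds are linear in the overlap, and in terms of $n$ alone they give nothing better than $O(n)$. The known hardness of approximation is $\Omega(\log n)$, inherited from disjoint regions (Chakaravarthy et al., 2007).

A better score has closed such a gap before. For disjoint regions, greedy information gain has ratio $\Omega(n/\log n)$, while greedy edge cutting has a logarithmic ratio (Golovin et al., 2010). In this paper we prove that the same cannot happen for overlapping regions. We allow a rule to score each test in any way, using the prior, the regions, the whole history and unlimited computation.

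Our model follows the *local greedy algorithms* of Sabato (2018), whose lower bounds concern response-dependent costs. It is also close to the *priority algorithms* of Borodin et al. (2003), which may in addition discard items. Angelopoulos and Borodin (2004) proved logarithmic lower bounds for set cover in that framework, and we borrow its device of an adversary who shrinks a pool of possible items. Our instances ask the learner to solve one of several covering problems. Deshpande et al. (2016) showed that such disjunctions can force a submodular surrogate to have a large goal value. That limits one method of analysis, whereas we bound the cost that the policies actually incur.

Our contributions are these:

1. We give explicit instances on which HEC asymptotically attains its stated bound with $k-1$ in place of $k$, and instances on which its ratio is at least $n/24$.
2. We prove that every deterministic greedy rule has ratio at least $(1-o(1))(k-1)\ln(n/k^2)$ as $n/k^2\to\infty$.
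3. We prove a lower bound of the same order for randomized rules. Both lower bounds extend to lookahead.
4. We design an efficient greedy rule that matches the lower bounds up to a constant factor for all $n$ and $k$, and matches the deterministic bound up to $1+o(1)$ for $1\ll k\ll\sqrt n$.

## 2 Problem Statement

An instance of DRD has a set $\mathcal H$ of $n$ hypotheses, a positive prior $P$, a family $\mathcal R$ of regions covering $\mathcal H$, and a set $\mathcal T$ of *available* tests. A test is a function $t:\mathcal H\to\mathcal O$ into a finite set of outcomes, and has unit cost. As usual, any two hypotheses differ on some available test. We exclude the trivial case $\mathcal H\in\mathcal R$.

The true hypothesis is drawn from $P$. The *version space* $V$ consists of the hypotheses that agree with all outcomes seen so far. It is *solved* if $V\subseteq r$ for some $r\in\mathcal R$, and a policy runs tests until this happens. The cost of a policy is its expected number of tests. We write $\mathrm{OPT}\ge1$ for the least possible cost, and the *ratio* of a policy is its cost divided by $\mathrm{OPT}$.

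**Hyperedge cardinality.** A *subregion* is a maximal set of hypotheses that belong to exactly the same regions. Following Javdani et al. (2014), the *cardinality* of an instance is
$$
k=1+\min\Big\{\max_{h}\,\#\{\text{regions containing }h\},\ \max_{r}\,\#\{\text{subregions contained in }r\}\Big\}.
$$
A *hyperedge* is a multiset of $k$ subregions that do not all lie in one region. The remaining hyperedge weight is
$$
W(V)=\sum_{\text{hyperedges }e}\ \prod_{G\in e}P(G\cap V).
$$
HEC runs a test that maximizes the expected decrease of $W(V)$.

**Greedy rules.** A deterministic *greedy rule* is given $\mathcal H$, $P$, $\mathcal R$ and $\mathcal O$. At each step it ranks all functions $\mathcal H\to\mathcal O$, and the highest-ranked available test is run. The ranking may depend in any way on the tests run so far, each known as a whole function, and on their outcomes. The rule has no other access to $\mathcal T$. A *randomized* greedy rule is a distribution over deterministic ones.

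This covers every algorithm that maximizes a score computed from the history and the candidate test, with ties broken in a fixed order or at random. Examples include HEC, generalized binary search, EC2, myopic value of information, and the scores of Chen et al. (2015) and Navidi et al. (2020).

**Lookahead.** A rule of *width* $\ell$ ranks $\ell$-tuples of tests. The highest-ranked tuple in $\mathcal T^\ell$ is revealed to the rule, which may remember all of it. Only its first test is run and paid for. For example, choosing the best depth-$j$ tree of binary tests and running its root has width $2^j-1$. Unless stated otherwise, the width is $1$.

Let $\rho(n,k)$ be the best worst-case ratio of a deterministic greedy rule on instances with $n$ hypotheses and cardinality at most $k$. Define $\rho_{\mathrm{rand}}(n,k)$ in the same way for randomized rules. Our goal is to determine these two quantities.

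## 3 Lower Bounds

We now describe the hard instances and state the lower bounds. The theorems are proved in the Appendix.

### 3.1 Overview

In our instances, $k-1$ decisions are each very likely to succeed. To certify one of them, the learner must rule out a block of exceptional hypotheses. Just one block can be ruled out cheaply. The others offer tests that look equally useful, but these tests miss a small part of the block. A greedy rule discovers this only after it has nearly exhausted the block, so it pays a logarithmic factor once for each decision.

### 3.2 Block construction

Let $d=k-1$. Partition $\mathcal H$ into a nonempty *bulk* $U_0$ and nonempty *blocks* $U_1,\dots,U_d$. The regions are
$$
r_j=\mathcal H\setminus U_j\qquad(j=1,\dots,d).
$$
If $d=1$, we add the region $U_1$ so that $\mathcal H$ is covered. The subregions are $U_0,\dots,U_d$. Both maxima in the definition of cardinality equal $d$, so the cardinality is $k$.

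All tests will be binary. We identify a test with the set of hypotheses on which it is positive.

**Proposition 1.** *In the block construction:*

*(a) A version space that meets the bulk and every block is not solved.*

*(b) If $K$ available tests partition one block, then $\mathrm{OPT}\le K$.*

Part (a) is immediate from the list of regions. For (b), let the block be $U_j$ and run the $K$ tests. If all are negative, then $V\subseteq r_j$. Otherwise $V\subseteq U_j$, and $U_j$ is contained in a region.

### 3.3 Hard instances for HEC

For HEC it suffices to place in each block a weighted version of Johnson's (1974) bad example for greedy set cover.

**Theorem 1.** *Let $k\ge2$, $K\ge2$ and $q\ge1$ be integers, and let $d=k-1$. There is an instance of cardinality $k$ with a rational prior,*
$$
n=1+d(K+1)(q+1),\qquad \ln\frac1{p_{\min}}\le\frac q{K-1}+\ln(6dK^3),
$$
*on which HEC, with any tie-breaking, has ratio at least $\big(1-\frac1{4K}\big)\frac{dq}{K+1}$.*

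Taking $K$ large and then $q$ large gives a ratio of at least $(1-\varepsilon)(k-1)\ln(1/p_{\min})$, for every $k$ and every $\varepsilon>0$. Taking $K=2$ gives $n\le7dq$, and hence a ratio of at least $n/24$. With $q=1$, the latter holds even though $p_{\min}\ge1/(8n)$.

### 3.4 Hard instances for every greedy rule

Our main lower bound shows that changing the objective cannot remove the factor $k-1$.

**Theorem 2.** *Let $k\ge2$ and $\ell\ge1$, and suppose that $\Lambda=\ln\frac n{\ell k^2}\ge20$. Every deterministic greedy rule of width $\ell$ has ratio at least*
$$
\frac{k-1}{\ell}\,\big(\Lambda-3\ln\Lambda-7\big)
$$
*on some instance with $n$ hypotheses, cardinality $k$, a uniform prior, and at most $2n$ binary tests.*

Here $p_{\min}=1/n$. For $\ell=1$ and $k=n^{o(1)}$, the bound is therefore $(1-o(1))(k-1)\ln(1/p_{\min})$. So no deterministic greedy rule can lower the coefficient $k$ in the stated guarantee of HEC below $k-1$.

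The instance in Theorem 2 depends on the rule. At the price of a constant factor for each fixed width, one distribution of instances defeats all rules.

**Theorem 3.** *Let $k\ge2$ and $\ell\ge1$, and suppose that $L=\big\lfloor\log_{8\ell}\frac n{(k-1)^2}\big\rfloor\ge1$. There is a distribution over instances with $n$ hypotheses, cardinality $k$, a uniform prior, binary tests and $\mathrm{OPT}\le4\ell$, on which every randomized greedy rule of width $\ell$ has expected cost at least $(k-1)L/32$.*

In particular, every greedy rule needs $\Omega(\sqrt n)$ tests on some instance where four tests suffice.

## 4 A Matching Greedy Rule

By Theorem 1, HEC does not match these lower bounds in general. We give a rule that does, called *Residue Weighting* (RW).

### 4.1 The Residue Weighting algorithm

The *residue* of a region $r$ is $V\setminus r$, the set that must be ruled out before $r$ can be chosen. RW favors tests that remove members of small residues. When a residue becomes very small, RW tries to clear it directly.

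The rule has parameters $\gamma\ge4$ and $1\le s\le\sqrt n$, and works in *epochs*. At the start of an epoch, let $V_0$ be the version space and put $\theta=\min\{s,\sqrt{|V_0|}\}$. For each test $t$, let $x(t)$ be an outcome taken by the largest number of hypotheses in $V_0$, with ties broken in a fixed order. Both $\theta$ and $x$ stay fixed during the epoch. For the current version space $V$, define
$$
E_t=\{h\in V: t(h)\ne x(t)\}.
$$
Call a region $r$ *near* if $|V\setminus r|\le\theta$, and *likely* if $P(r\mid V)\ge1-1/\gamma$. No region is marked when an epoch starts.

> **Algorithm 1: one step of RW.**
>
> 1. If no region is marked and some region is near, mark one such region, $r'$.
> 2. If only $r'$ is marked, $V\setminus r'$ is a single hypothesis, and some near region contains that hypothesis, mark one such region, $r''$.
> 3. Give each $g\in V$ the weight
> $$w(g)=\max\Big\{\frac1{|V\setminus r|}: r\text{ is likely and not near},\ g\notin r\Big\},$$
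> where an empty maximum is $0$.
> 4. Call $t$ *urgent* if $E_t$ meets the residue of a marked region. Rank urgent tests first, and rank the rest by
> $$\sigma(t)=\max\Big\{\gamma\,P(E_t\mid V),\ \sum_{g\in E_t}w(g)\Big\}.$$
> 5. Run the highest-ranked available test $t$. If its outcome is not $x(t)$, end the epoch.

RW is a deterministic greedy rule of width $1$. It builds no hypergraph, and each step takes time polynomial in the size of the instance, whatever the value of $k$.

### 4.2 Theoretical Analysis

**Theorem 4.** *For every prior and every finite outcome set:*

*(a) With $s=\sqrt n$ and $\gamma=4$, RW has ratio $O(\sqrt n)$.*

*(b) Suppose the cardinality is at most $k$ and $\Lambda=\ln(n/k^2)\ge1$. With $s=\lceil k/\Lambda\rceil$ and $\gamma=3+\lceil\sqrt k\,\rceil$, RW has ratio at most*
$$
k\Lambda+O\big(\sqrt k\,\Lambda+k\ln(2\Lambda)\big).
$$

The proof compares each step with the branch of an optimal tree that follows the most common outcomes, as in Navidi et al. (2020). One part adapts the min-sum set cover argument of Feige et al. (2004). Combining Theorems 2–4 gives the following characterization.

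**Theorem 5.** *Let $n,k\ge2$ and $\kappa=\min\{k,\sqrt n\}$. Then, with absolute implied constants, both $\rho(n,k)$ and $\rho_{\mathrm{rand}}(n,k)$ are*
$$
\Theta\Big(\kappa\ln\Big(2+\frac n{\kappa^2}\Big)\Big).
$$
*If $k\to\infty$ and $n/k^2\to\infty$, then $\rho(n,k)=(1+o(1))\,k\ln(n/k^2)$.*

## 5 Conclusions

We have determined what overlapping decisions cost a greedy learner. The factor $k$ in the guarantee of HEC is unavoidable for every way of scoring tests until $k$ reaches order $\sqrt n$. From there on, the best greedy ratio stays at $\Theta(\sqrt n)$, although HEC can be as bad as $\Omega(n)$.

Our lower bounds restrict how an algorithm accesses the tests, and place no limit on its running time. They do not apply to algorithms that examine the whole test set jointly, for instance by solving a covering problem for each region. Three questions about greedy rules remain. For fixed $k$, we place the coefficient of $\ln n$ only between $k-1$ and $k+O(\sqrt k)$. We have not found the leading constant for randomized rules. We also have not shown that the dependence on the width $\ell$ is tight.

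## Appendix

Throughout, $d=k-1$.

### A.1 Theorem 1: the ratio of HEC

**The instance.** Use the block construction with a single bulk hypothesis $h_0$, of mass $1-\frac1{4K}\ge\frac78$. Each block has mass $\mu=\frac1{4dK}$ and is an array with $q+1$ rows and $K+1$ columns. Row $i\le q$ has mass $\frac\mu K(1-\frac1K)^{i-1}$, and row $q+1$ has the remaining mass $\mu(1-\frac1K)^q$. Each row divides its mass equally among its entries.

The tests in each block are its first $q$ rows, its columns and its singletons. The singletons distinguish all hypotheses, and the columns give $\mathrm{OPT}\le K+1$ by Proposition 1. The lightest hypotheses are in row $q$, so
$$
p_{\min}=\frac{(1-1/K)^{q-1}}{4dK^2(K+1)}.
$$
The stated bound on $\ln(1/p_{\min})$ follows from $1-\frac1K\ge e^{-1/(K-1)}$ and $K+1\le\frac32K$.

**The scores.** Let $\mu_j=P(U_j\cap V)$. For $d\ge2$, a hyperedge must contain every block, so it consists of $U_1,\dots,U_d$ and one further arbitrary subregion. Thus $W(V)=P(V)\prod_{j=1}^d\mu_j$. For $d=1$ we have $W(V)=\mu_0\mu_1$.

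Suppose that $V$ contains $h_0$ and meets every block. For a test $A\subseteq U_j$, put $f=P(A\cap V)/\mu_j$ and $p=P(A\mid V)$. A positive outcome reduces $W$ to zero. A negative outcome multiplies it by $(1-f)(1-p)$ if $d\ge2$, and by $1-f$ if $d=1$. Also $p\le f\mu/P(h_0)\le\frac{2f}{7K}$. The expected decrease $\Delta$ therefore satisfies
$$
f\le\frac{\Delta}{W(V)}\le f+2p\le f\Big(1+\frac4{7K}\Big).
$$
So HEC strictly prefers any test with $f=\frac1K$ to any test with $f\le\frac1{K+1}$.

**The run.** Let $h_0$ be the true hypothesis. We claim that for the first $dq$ steps HEC runs only rows, in increasing order within each block. Assume this has held so far.

In a block with an unused row test, the first such row has $f=\frac1K$. Later row tests have $f\le\frac{K-1}{K^2}\le\frac1{K+1}$. In every block, used rows have $f=0$, columns have $f=\frac1{K+1}$, and singletons have no more. Hence HEC selects the first unused row of some block, which proves the claim.

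Row $q+1$ of every block survives these steps, so $V$ stays unsolved. The cost of HEC is thus at least $P(h_0)\,dq$. ∎

### A.2 Theorem 2: deterministic rules

**Parameters.** Set
$$
m=\lceil\Lambda\rceil,\qquad K=\ell m,\qquad N=\Big\lfloor\frac n{dm}\Big\rfloor,\qquad S=4dKm,
$$
$$
q=\Big\lfloor(K-\ell)\ln\frac NS\Big\rfloor,\qquad M=\Big\lceil\frac{dq}\ell\Big\rceil .
$$
We have $\frac n{2dm}\le N\le\frac n{dm}$, $d\le k\le2d$ and $m\le1.05\Lambda$. These give
$$
1\le\Lambda-3\ln\Lambda-3\le\ln\frac NS\le m. \tag{1}
$$
In particular $S\le N$ and $1\le q\le Km$. It follows that
$$
\ell M+K\le dq+\ell+K\le3dKm=\tfrac34S. \tag{2}
$$
Use the block construction with blocks of size $N$ and the uniform prior. We simulate $M$ steps of the rule and choose the available tests afterwards.

**The simulation.** Let $Y_j^i$ be the set of hypotheses in $U_j$ that lie in no test revealed before step $i$. Block $j$ is *open* at step $i$ if fewer than $q$ of the previously revealed tests, counted with multiplicity, are subsets of $U_j$. Otherwise it is *closed*. Put
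$$
b_j^i=\begin{cases}\big\lceil|Y_j^i|/K\big\rceil&\text{if block $j$ is open at step }i,\\ 1&\text{if it is closed.}\end{cases}
$$
The *pool* $\mathcal F_i$ consists of the bulk singletons and, for each block $j$, all nonempty $A\subseteq U_j$ such that
$$
|A\cap Y_j^{i'}|\le b_j^{i'}\quad\text{for every }i'\le i.
$$
The pools are nested, $\mathcal F_1\supseteq\mathcal F_2\supseteq\cdots$, and each contains every singleton. At step $i$, we reveal the rule's highest-ranked tuple in $\mathcal F_i^{\,\ell}$ and report a negative outcome for its first test.

**The rule does not stop.** Suppose an open block with remaining set $Y$ receives $a\le\ell$ tests in one step, leaving $Y'$. Each test removes at most $|Y|/K+1$ elements, so
$$
|Y'|+K\ge\Big(1-\frac aK\Big)(|Y|+K)\ge e^{-a/(K-\ell)}(|Y|+K).
$$
A block receives at most $q+\ell$ tests in the steps at which it is open. After any number of these steps, therefore,
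$$
|Y|+K\ge Ne^{-(q+\ell)/(K-\ell)}\ge Se^{-1/(m-1)}>\tfrac34S.
$$
Once the block is closed, each revealed test removes at most one more element, and at most $\ell M$ tests are revealed in all. By (2), $Y$ never becomes empty.

The version space contains all the current sets $Y_j$, since every test that is run has been revealed. It also retains at least
$$
n-dN-M\ge(1-2/m)\,n \tag{3}
$$
bulk hypotheses, because $M\le S\le N\le n/m$. By Proposition 1 it stays unsolved, so the simulation lasts all $M$ steps.

**A cheap solution remains in the pool.** Only $\ell(M-1)<dq$ tests are revealed before step $M$. Some block $j^*$ is therefore open at step $M$, and so at every earlier step.

The sets $Y_{j^*}^M\subseteq\dots\subseteq Y_{j^*}^1=U_{j^*}$ form a chain. Order $U_{j^*}$ so that each of them is an initial segment, and deal its elements cyclically into sets $B_1,\dots,B_K$. These sets are nonempty because $N\ge K$. Each contains at most $\lceil|Y_{j^*}^i|/K\rceil$ elements of $Y_{j^*}^i$, for every $i\le M$. Hence $B_1,\dots,B_K\in\mathcal F_M$.

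**The instance.** Let $\mathcal T$ consist of all singletons, all revealed tests, and $B_1,\dots,B_K$. Then $|\mathcal T|\le n+\ell M+K\le2n$, and $\mathrm{OPT}\le K$ by Proposition 1.

A test revealed at step $i$ belongs to $\mathcal F_i$. It is disjoint from every later set $Y_j^{i'}$, so it also belongs to $\mathcal F_M$. Thus $\mathcal T\subseteq\mathcal F_M\subseteq\mathcal F_i$ for every $i\le M$. The tuple revealed at step $i$ lies in $\mathcal T^\ell$ and is ranked highest in the larger set $\mathcal F_i^{\,\ell}$. By induction, the real run on $\mathcal T$ agrees with the simulation as long as its outcomes are negative.

By (3), the rule has cost at least $(1-2/m)M$. Using $q/K\le m$ and $\ln(N/S)\le m$, its ratio is at least
$$
\frac d\ell\Big(1-\frac2m\Big)\frac qK
\ \ge\ \frac d\ell\Big(\frac qK-2\Big)
\ \ge\ \frac d\ell\Big(\Big(1-\frac1m\Big)\ln\frac NS-3\Big)
\ \ge\ \frac d\ell\Big(\ln\frac NS-4\Big).
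$$
The theorem now follows from (1). ∎

### A.3 Theorem 3: randomized rules

Every policy costs at least $1$, so we may assume $dL\ge4$. Put $K=4\ell$, $S=dL$ and $M=\lfloor dL/4\rfloor$.

**The distribution.** Use the block construction with blocks of size $SK^L$ and the uniform prior. Since $2L\le2^L$, the blocks contain
$$
d^2LK^L\le\tfrac12d^2(8\ell)^L\le n/2
$$
hypotheses in total.

Independently for each block, choose a labeling $\phi_j:U_j\to\mathbb Z_K^L$ uniformly among those that use every label exactly $S$ times. Define
$$
A(j,i,a)=\{h\in U_j:\phi_j(h)_i=a\}.
$$
These sets are distinct, and none is a singleton. Let $\mathcal T^-$ consist of all singletons and all $A(j,i,a)$ with $a\ne0$.

Choose $(j^*,i^*)\in[d]\times[L]$ uniformly and independently of the labelings. The available tests are
$$
\mathcal T=\mathcal T^-\cup\{B\},\qquad B=A(j^*,i^*,0).
$$
Call the $K$ tests $A(j^*,i^*,a)$ *special*. They partition $U_{j^*}$, so $\mathrm{OPT}\le K$.

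By averaging, it suffices to consider a fixed deterministic rule. Its *negative run* is its run when all outcomes are negative, cut off after $M$ steps. Let $F$ be the event that the negative run on $\mathcal T$ reveals at least $\ell$ distinct special tests.

**Lemma 1.** $\Pr(F)\le\frac12$.

*Proof.* On $F$, consider the first step by which $\ell$ special tests have been revealed. At the end of that step, at most $2\ell-1$ have been revealed. Let $F'\subseteq F$ be the event that $B$ is not among them.

Adding a constant to coordinate $i^*$ of $\phi_{j^*}$ preserves the distribution. It also preserves $\mathcal T$ and the set of special tests, and hence the run. As the constant ranges over $\mathbb Z_K$, each special test plays the role of $B$ exactly once. Therefore
$$
\Pr(F')\ge\Big(1-\frac{2\ell-1}K\Big)\Pr(F)\ge\tfrac12\Pr(F).
$$

On $F'$, the negative runs on $\mathcal T$ and on $\mathcal T^-$ agree through the step in question. So the run on $\mathcal T^-$ reveals at least $\ell$ tests of the form $A(j^*,i^*,\cdot)$. That run is independent of $(j^*,i^*)$ and reveals at most $\ell M$ tests. Hence at most $M$ of the $dL$ pairs $(j,i)$ have $\ell$ of their tests revealed in it. It follows that $\Pr(F')\le M/(dL)\le\frac14$. ∎

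Suppose $F$ does not occur. Then some special test $A(j^*,i^*,a)$ is never revealed in the negative run. In block $j^*$, consider the $S$ hypotheses whose label is $a$ in coordinate $i^*$ and $0$ elsewhere. In each other block, consider the $S$ hypotheses with label $0$.

The only revealed tests that contain any of these hypotheses are singletons. Since $M<S$, every block keeps a hypothesis. At least $n/2-M\ge n/4$ bulk hypotheses also remain. By Proposition 1, the version space is still unsolved after $M$ steps, so each remaining bulk hypothesis incurs at least $M+1\ge dL/4$ tests. The expected cost is at least
$$
\frac12\cdot\frac14\cdot\frac{dL}4=\frac{dL}{32}.\qquad∎
$$

### A.4 Theorem 4: the ratio of RW

Fix an optimal decision tree, and let $c(h)\ge1$ be the number of tests it runs on $h$. Thus $\mathrm{OPT}=\sum_hP(h)c(h)$.

An outcome other than $x(t)$ is taken by at most half of $V_0$. Hence the $i$-th epoch starts with $2\le|V_0|\le n/2^{i-1}$, and a run has at most $\log_2n$ epochs. Along any run,
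$$
\sum_{\text{epochs}}\theta\ \le\ \sum_{i\ge0}\min\Big\{s,\sqrt{n/2^i}\Big\}\ \le\ Z:=s\Big(\log_2\frac n{s^2}+5\Big). \tag{4}
$$

The first lemma says that the best score is small only when the optimal tree is deep for most of the posterior.

**Lemma 2.** *Consider a step at which no available test is urgent. Let $\sigma$ be the score of the selected test, and put $\tau=\min\{\sigma,1\}$. Then $\tau>0$ and*
$$
P\big(c(h)\ge1/\tau\ \big|\ V\big)\ge1-1/\gamma .
$$

*Proof.* Follow the outcomes $x(t)$ from the root of the optimal tree until reaching a leaf or a missing branch. Let $t_1,\dots,t_b$ be the tests on this path, and let $V'=V\setminus\bigcup_iE_{t_i}$. We first show that $b\sigma\ge1$.

If $P(V'\mid V)<1-1/\gamma$, then $b\sigma\ge\gamma\sum_iP(E_{t_i}\mid V)>1$. Otherwise $V'$ is nonempty, so the path ends at a leaf. The region $r^*$ of that leaf contains $V'$ and is therefore likely.

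Suppose that $r^*$ is near. Then $r'$ has been marked. No available test is urgent, so every hypothesis in the residue of a marked region agrees with $x$ on all of $\mathcal T$. At most one hypothesis does so. Residues are nonempty because $V$ is unsolved, so there is exactly one such hypothesis $g_0$, and every marked region has residue $\{g_0\}$.

Now $g_0\in V'\subseteq r^*$, so line 2 of Algorithm 1 has marked a region $r''$, at this step or earlier. At that time $V\setminus r'$ was a singleton. It must have been $\{g_0\}$, since $V$ only shrinks. Thus $g_0\in r''$, contradicting $V\setminus r''=\{g_0\}$.

So $r^*$ is likely and not near, and its residue has total weight at least $1$. The sets $E_{t_i}$ cover this residue, which again gives $b\sigma\ge1$.

In particular $\sigma>0$. If $\sigma\ge1$, the lemma follows from $c(h)\ge1$. Otherwise, any $h\in V$ with $c(h)<1/\sigma\le b$ leaves the path, and so lies in some $E_{t_i}$ with $i<1/\sigma$. Each of these sets has conditional probability at most $\sigma/\gamma$, so their union has conditional probability at most $1/\gamma$. ∎

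Every selected test thus has $E_t\ne\emptyset$. It either shrinks $V$ or ends the epoch, so RW terminates.

Call a step *urgent* if its test is urgent. Call any other step *splitting* if $\gamma P(E_t\mid V)\ge\tau$, and *covering* otherwise. We count the three kinds separately.

**Lemma 3.** *Every run has at most $2Z$ urgent steps.*

*Proof.* Assign to each urgent step a hypothesis of $E_t$ that lies in the residue of a marked region. This hypothesis is eliminated unless the epoch ends, so it is assigned at most once in the epoch. At most two regions are marked in an epoch, and each has a residue of size at most $\theta$ when marked. Now apply (4). ∎

**Lemma 4.** *The expected number of splitting steps is at most $2\gamma\log_2n\cdot\mathrm{OPT}$.*

*Proof.* Fix a node of RW's decision tree at which an epoch starts. Let $V_0\supseteq V_1\supseteq\cdots$ be the sets obtained by following the outcomes $x(t)$, and put $a_i=P(V_i)$. Step $i$ of this epoch is executed with probability $a_i$. If it is splitting, then $a_i\le\gamma(a_i-a_{i+1})/\tau_i$. With all sums taken over splitting steps,
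$$
\sum_ia_i\le\gamma\int_0^\infty\sum_{i:\,1/\tau_i\ge y}(a_i-a_{i+1})\,dy .
$$
If the inner sum is nonempty, it is at most $a_i$ for its first index $i$. By Lemma 2 and $\gamma\ge4$, this $a_i$ is at most $2P(h\in V_0,\ c(h)\ge y)$. Integrating gives
$$
\sum_ia_i\le2\gamma\sum_{h\in V_0}P(h)c(h).
$$
Finally, sum over all nodes at which an epoch starts. Each hypothesis reaches at most $\log_2n$ of them. ∎

For covering steps we use a charging argument. For each $g\in E_t$ with $w(g)>0$, choose a region $r_g$ attaining the maximum that defines $w(g)$. Let $g$ *charge* the amount $w(g)$ to every hypothesis in $(V\cap r_g)\setminus E_t$.

**Lemma 5.** *Suppose every hypothesis receives total charge at most $\Phi$ during the run in which it is the true hypothesis. Then the expected number of covering steps is at most $\Phi\cdot\mathrm{OPT}/(1-3/\gamma)$.*

*Proof.* At a covering step, $\sum_{g\in E_t}w(g)=\sigma\ge\tau$ and $P(E_t\mid V)<1/\gamma$. For each charging $g$, the three events
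$$
h\notin r_g,\qquad h\in E_t,\qquad c(h)<1/\tau
$$
each have conditional probability at most $1/\gamma$. The first bound holds because $r_g$ is likely, and the third is Lemma 2. If $\delta(h)$ is the charge that $h$ receives at this step, then
$$
\sum_{h\in V}P(h)c(h)\delta(h)\ \ge\ \sum_{g\in E_t}\frac{w(g)}\tau\Big(1-\frac3\gamma\Big)P(V)\ \ge\ \Big(1-\frac3\gamma\Big)P(V).
$$
Sum over the covering nodes of RW's tree. The left sides total at most $\Phi\cdot\mathrm{OPT}$, and the probabilities $P(V)$ total the expected number of covering steps. ∎

**Lemma 6.** *If $s=\sqrt n$, one may take $\Phi=Z$. If the cardinality is at most $k$ and $s\le n/k$, one may take*
$$
\Phi=Z+k\Big(2+\ln\frac n{ks}\Big).
$$

*Proof.* Fix the true hypothesis $h$. A hypothesis that charges $h$ is eliminated at that step, so it charges $h$ only once.

In an epoch with $\theta=\sqrt{|V_0|}$, there are at most $|V_0|$ charges, each at most $1/\theta$. They total at most $\theta$, so by (4) all such epochs contribute at most $Z$. If $s=\sqrt n$, there are no other epochs.

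In the other epochs $\theta=s$, so every charge has $|V\setminus r_g|>s$. Define the increasing concave function
$$
\psi(y)=\int_0^y\frac{dz}{\max\{z,s\}} .
$$
For $y\ge s$ it equals $1+\ln(y/s)$. It suffices to bound the remaining charges by $k+k\psi(n/k)$. The definition of cardinality gives two cases.

*Case 1: every hypothesis lies in at most $d$ regions.* The charges with $|V\setminus r_g|>n/k$ total at most $k$, since there are at most $n$ of them.

For the rest, fix a region $r\ni h$. Suppose a covering step reduces $|V\setminus r|$ from $y$ to $y'$, where $s<y\le n/k$. The charges at this step with $r_g=r$ total at most
$$
\frac{y-y'}{y}\le\psi(y)-\psi(y').
$$
Since $|V\setminus r|$ never increases, these amounts sum to at most $\psi(n/k)$ over the run. There are at most $d$ regions $r\ni h$, which gives the bound.

*Case 2: every region contains at most $d$ subregions.* Let $y_1\ge y_2\ge\cdots$ be the sizes of the subregions intersected with $V$, padded with zeros, and let $y_*=\sum_{i>d}y_i$. The residue of $r_g$ has size at least $y_*$. It also contains all that remains of the subregion $G$ of $g$. Hence
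$$
w(g)\le\frac1{\max\{s,\ y_*,\ |G\cap V|\}}. \tag{5}
$$

Regard hypotheses as being eliminated one at a time. The quantities in the denominator of (5) never increase, so (5) remains true with their values just before $g$ is removed. Removing $g$ lowers exactly one of the sorted values by one, and that value is some $y_i=|G\cap V|$.

If $i\le d$, then (5) gives $w(g)\le\psi(y_i)-\psi(y_i-1)$. If $i>d$, it gives $w(g)\le\psi(y_*)-\psi(y_*-1)$. Each charge is therefore at most the corresponding decrease of
$$
\psi(y_1)+\dots+\psi(y_d)+\psi(y_*).
$$
This potential is nonnegative and never increases. Its $k$ arguments initially sum to $n$, so by concavity it starts at no more than $k\psi(n/k)$. ∎

**Completing the proof.** Since $\mathrm{OPT}\ge1$, Lemmas 3–5 bound the ratio of RW by
$$
2Z+2\gamma\log_2n+\frac{\Phi}{1-3/\gamma}. \tag{6}
$$

For (a), we have $\Phi=Z=5\sqrt n$ and $\gamma=4$, so (6) is $O(\sqrt n)$.

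For (b), we have $s\le k\le\sqrt n\le n/k$, so Lemma 6 applies. From $k/\Lambda\le s\le k/\Lambda+1$ we obtain
$$
Z=O(k+\Lambda),\qquad \Phi\le Z+k(2+\Lambda+\ln\Lambda).
$$
Moreover, $(1-3/\gamma)^{-1}\le1+3/\sqrt k$. Since $\ln n=\Lambda+2\ln k$, we also have $\gamma\log_2n=O(\sqrt k\,\Lambda+k)$. Substituting into (6) gives $k\Lambda+O(\sqrt k\,\Lambda+k\ln(2\Lambda))$. ∎

### A.5 Theorem 5: the best greedy ratio

Clearly $\rho_{\mathrm{rand}}\le\rho$. If $n\ge ek^2$, then $\kappa=k$, and Theorem 4(b) gives $\rho=O(k\ln(n/k^2))$. Otherwise $\kappa=\Theta(\sqrt n)$, and Theorem 4(a) gives $\rho=O(\kappa)$.

For the lower bound we may assume $n\ge8$, since every ratio is at least $1$. Let
$$
d'=\min\big\{k-1,\ \lfloor\sqrt{n/8}\rfloor\big\}.
$$
Then $d'\le\kappa$, $d'=\Omega(\kappa)$ and $n/d'^2\ge8$. Theorem 3 with width $1$ and cardinality $d'+1\le k$ gives
$$
\rho_{\mathrm{rand}}(n,k)\ge\frac{d'}{128}\Big\lfloor\log_8\frac n{d'^2}\Big\rfloor=\Omega\Big(\kappa\ln\Big(2+\frac n{\kappa^2}\Big)\Big).
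$$

Finally, if $\Lambda=\ln(n/k^2)\ge20$, Theorems 2 and 4(b) give
$$
(k-1)(\Lambda-3\ln\Lambda-7)\ \le\ \rho(n,k)\ \le\ k\Lambda+O\big(\sqrt k\,\Lambda+k\ln\Lambda\big).
$$
Both sides are $(1+o(1))k\Lambda$ as $k$ and $\Lambda$ tend to infinity. ∎
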